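# Min-Max Fairness at Each Group's Own Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy et al. (2022) learn a min-max fair model from $m_i$ stored points of each group $i$ and $T$ actively drawn points. Their bound charges every group the largest uniform deviation over all groups. We give a single-pass algorithm for bounded convex Lipschitz losses under which each group's excess over the min-max value is governed by that group's own sample size. The bound is dimension-free and requires no smoothness. In the high-confidence regime, matching lower bounds determine all attainable vectors of group-wise guarantees up to a universal constant, for every $m_1,\dots,m_g$ and $T$. The same algorithm is optimal under any convex constraint on the sample counts.

## 1 Introduction

Demographic groups are rarely represented equally in a dataset. Min-max fairness permits a group's risk to be as high as the min-max value $V^\star$, because that may be needed to help the worst-off group. Any risk above $V^\star$ is a cost of learning from finite data, and it matters which groups bear that cost.

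Abernethy et al. (2022) study a learner that holds $m_i$ points from each of $g$ groups and may draw $T$ further points from groups of its choice. For convex $L$-Lipschitz losses on a domain of radius $W$, their Theorem 1 bounds the expected worst-group risk by
$$
V^\star+\frac{WL}{\sqrt T}+2\mathcal R. \tag{1}
$$
Here $\mathcal R$ bounds the gap between empirical and true risk uniformly over all models and groups. This term grows with the complexity of the model class, is set by the smallest group, and does not shrink with $T$.

We show that, with probability $1-\delta$, every group $i$ can be given risk at most
$$
V^\star+O\left(\frac{WL}{\sqrt{m_i+T}}+\sqrt{\frac{\log(g\log n/\delta)}{m_i+T_i}}\right) \tag{2}
$$
(Theorem 2). Here $n=T+\max_i m_i$, and $T_1+\dots+T_g\le T$ is any split chosen in advance. The first term is what group $i$ would pay if it were the only group and received the entire active budget. The second is, apart from the logarithm, the cost of evaluating one fixed model on that group. Theorem 3 shows that both are necessary.

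Table 1 compares (2) with the best earlier bounds known to us.

| Reference | Data | Excess risk of group $i$ |
|---|---|---|
| Abernethy et al. (2022) | stored and fresh | $WL/\sqrt T+\mathcal R$ |
| Nemirovski et al. (2009); Zhang et al. (2023) | stored | $(WL+\sqrt{\log g})/\sqrt{m_{\min}}$ |
| Haghtalab et al. (2022); Soma et al. (2022); Zhang et al. (2023) | fresh | $(WL+\sqrt{g\log g})/\sqrt T$ |
| Zhang et al. (2023)† | stored | $\sqrt{m_{\max}\log g}/m_i$ |
| Zhang et al. (2023)†, smooth risks | stored | $(1/m_{\min}+1/\sqrt{m_i})\log g$ |
| **Theorem 2** | stored and fresh | $WL/\sqrt{m_i+T}+\sqrt{\log(g\log n)/(m_i+T_i)}$ |

*Table 1. Constants and the dependence on $\delta$ are omitted. Rows marked † treat $WL$ as a constant and use a reweighted benchmark, which Remark 3 also covers.*

Algorithm 1 outlines the method. The main difficulty is that $V^\star$ is unknown and may be determined by a scarce group. It then cannot be estimated to the accuracy promised to the large groups. We therefore let an exchange rate between the common risk level and the groups' violations vary from round to round. At the end we use these rates to choose a weighted average of the iterates.

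> **Algorithm 1: Outline**
> 1. Fix a target accuracy for each group.
> 2. Repeat:
>    - Balance the group weights against a set of counterweights to obtain an exchange rate.
>    - Audit each group at a frequency set by its target, and update the weights.
>    - Train on a point drawn according to the weights and the targets.
> 3. Average the iterates, discounting rounds whose exchange rate was unusually large.

## 2 Preliminaries

Let $D_1,\dots,D_g$ be distributions on a data space $\mathcal Z$. Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\theta_0\in\Theta$ satisfy $\|\theta-\theta_0\|_2\le W$ for all $\theta\in\Theta$. We write $\mathrm{Proj}_\Theta$ for Euclidean projection and $\Delta_g$ for the probability simplex.

**Assumption 1.** For each $z$, the loss $\ell(\cdot;z):\Theta\to[0,1]$ is convex, and at every point it has a subgradient $\nabla\ell(\theta;z)$ of norm at most $L$.

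Define
$$
v_i(\theta)=\mathbb E_{z\sim D_i}\,\ell(\theta;z),\qquad V^\star=\min_{\theta\in\Theta}\max_{i\in[g]}v_i(\theta),
$$
and fix a minimizer $\theta^\star$. A learner draws independent points from adaptively chosen groups, and $N_i$ denotes the number it draws from group $i$. The learner **attains** the targets $\varepsilon=(\varepsilon_1,\dots,\varepsilon_g)$ if its output $\hat\theta\in\Theta$ satisfies
$$
v_i(\hat\theta)\le V^\star+\varepsilon_i\qquad\text{for all }i\in[g].
$$
A group with $\varepsilon_i\ge1$ can be dropped: its requirement always holds, and removing it cannot increase $V^\star$.

**Remark 1.** Abernethy et al. define $L$ through the gradients of the risks. Their proof applies a regret bound to sampled losses, which requires control of the sampled gradients, and their estimate of $\mathcal R$ requires a bounded loss. Assumption 1 makes both requirements explicit, as is standard in the later work.

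**Remark 2.** Solving the empirical min-max problem does not give group-wise rates, even in one dimension. Take $\Theta=[-1,1]$. Give group 1 the loss $(1+\theta)/4+\xi/2$, where $\xi$ is a fair bit, and give group 2 the deterministic loss $(2-\theta)/4$. Then $V^\star=1/2$. If $\bar\xi$ is the sample mean of the bits, the empirical solution is $1/2-\bar\xi$, and group 2 has excess risk $(\bar\xi-1/2)/4$. With constant probability this is of order $m_1^{-1/2}$, however large $m_2$ is.

## 3 Algorithms and Analysis

We first bound the number of points needed to attain given targets. We then derive (2) and show that it is optimal.

### 3.1 Stochastic Optimization with Group-Wise Targets

Given $\varepsilon\in(0,1]^g$ and $\delta\in(0,1)$, set
$$
a_i=\frac{\varepsilon_i}{81},\qquad K=1+\Big\lceil\log_2\frac{a_{\max}}{a_{\min}}\Big\rceil,\qquad \sigma_k=2^{k-1}a_{\min}\quad(k\in[K]).
$$
Thus $\sigma_1\le a_i\le\sigma_K$ for every $i$. Fix any $\lambda\ge\log(5gK/\delta)$ and put $\Gamma=\max\{\lambda,W^2L^2\}$. The number of rounds $M$ is any integer with $M\ge4\Gamma/a_{\min}^2$. Finally, let $\gamma=\lambda/M$ and $\eta=W^2/\Gamma$.

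As motivation, consider minimizing
$$
\frac ys+\max_i\frac{v_i(\theta)-y}{a_i}
$$
over a model $\theta$ and a level $y$, up to a constant error. If the exchange rate $s$ is too large, the level is too inaccurate for the groups with small targets. If $s$ is too small, the objective accepts large violations in order to lower the level. In Algorithm 2, the weights $P$ push $s$ up and the weights $Q$ push it down. The weights $R$ combine $K$ copies of gradient descent.

> **Algorithm 2: Scale-Balanced Min-Max SGD**
>
> **Init:** $P_{k,i}=Q_k=R_k=1$ and $u_k=\theta_0$, for $k\in[K]$ and $i\in[g]$.
>
> **For** $t=1,\dots,M$:
>
> 1. Find $s_t>0$ such that $\psi_{t,k}=\frac{\sigma_k}{\sigma_k+s_t}$ and $\phi_{t,k}=1-\psi_{t,k}$ satisfy
> $$\sum_{k,i}P_{k,i}\psi_{t,k}=\sum_kQ_k\phi_{t,k}.$$
> 2. Set
> $$w_{t,i}=\frac{\sum_kP_{k,i}\psi_{t,k}}{\sum_{k,j}P_{k,j}\psi_{t,k}},\qquad y_t=\mathbf 1\Big\{\sum_i\frac{w_{t,i}}{a_i}>\frac1{s_t}\Big\},\qquad \theta_t=\frac{\sum_kR_k\phi_{t,k}u_k}{\sum_kR_k\phi_{t,k}}.$$
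> 3. *Audit.* For each $i$, with probability $\gamma/a_i^2$ draw $z\sim D_i$ and set $b_{t,i}=a_i\ell(\theta_t;z)$. Otherwise set $b_{t,i}=0$. Let $x_{t,i}=b_{t,i}-\gamma(y_t/a_i+42)$.
> 4. *Training point.* Select at most one group, choosing $i$ with probability $w_{t,i}\Gamma/(Ma_i^2)$. If $i$ is selected, draw $z_t\sim D_i$ and set $\omega_t=a_i$ and $f_t=\omega_t\ell(\cdot;z_t)$. Otherwise set $\omega_t=0$ and $f_t=0$.
> 5. For all $k$ and $i$, update in this order:
> $$P_{k,i}\leftarrow P_{k,i}(1+\psi_{t,k}x_{t,i}),\qquad Q_k\leftarrow Q_k(1-\phi_{t,k}\langle w_t,x_t\rangle),$$
> $$R_k\leftarrow R_k\big(1+\phi_{t,k}(f_t(\theta_t)-f_t(u_k))\big),\qquad u_k\leftarrow\mathrm{Proj}_\Theta\big(u_k-\eta\phi_{t,k}\nabla f_t(u_k)\big).$$
>
> **Output:** Let $\Psi_k=\sum_t\psi_{t,k}$. Take the smallest $k$ with $\Psi_k\ge M/4$, or $k=K$ if there is none. Return $\hat\theta=\Psi_k^{-1}\sum_t\psi_{t,k}\theta_t$.
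>
> **Cap:** Stop and return $\theta_0$ if the next draw would make the number of audits of some group $i$ exceed $3\lambda/a_i^2$, or make $\sum_t\omega_t^2$ exceed $3\Gamma$.

The choice of $M$ makes the probabilities in steps 3 and 4 valid. By (3) and (4) below, all weights stay positive. The equation in step 1 therefore has a unique root: as $s_t$ ranges over $(0,\infty)$, its left side decreases to zero and its right side increases from zero. One round requires this scalar root, $O(K(g+d))$ arithmetic operations, at most $g+K+1$ loss evaluations, and at most $K$ projected gradient steps.

**Theorem 1.** *Under Assumption 1, Algorithm 2 attains $\varepsilon$ with probability at least $1-\delta$. On every run there is an $\alpha\in\Delta_g$ such that*
$$
N_i\le200^2\,\frac{\lambda+\alpha_iW^2L^2}{\varepsilon_i^2}\qquad\text{for all }i\in[g].
$$

The learning cost $W^2L^2$ is thus paid once, and each group pays its share at its own accuracy. The proof uses two standard martingale bounds. Throughout, $\mathbb E_t$ denotes expectation given the first $t-1$ rounds.

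**Lemma 1.** *Let $X_1,\dots,X_M$ be bounded and adapted. Each of the following holds with probability at least $1-e^{-\lambda}$.*

*(a) If all $X_t\ge-\frac12$, then $\sum_t\mathbb E_tX_t\le\sum_t\log(1+X_t)+2\sum_t\mathbb E_tX_t^2+\lambda$.*

*(b) If all $X_t\in[0,1]$, then $\sum_tX_t\le2\sum_t\mathbb E_tX_t+\lambda$.*

*Proof.* For $x\ge-\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence the partial products of $(1+X_t)^{-1}\exp(\mathbb E_tX_t-2\mathbb E_tX_t^2)$ form a nonnegative supermartingale starting at 1. For (b), the inequality $e^x\le1+2x$ on $[0,1]$ gives the same for $\exp(X_t-2\mathbb E_tX_t)$. Markov's inequality yields both claims. ∎

*Proof of Theorem 1.* We analyze the run without the cap and show that, on the good event, the cap is never reached.

**Step 1: moments.** The quantities $s_t,w_t,y_t,\theta_t$ are determined by the first $t-1$ rounds. Since $42\le1/a_i$ and $\gamma\le a_i^2/4$, we have
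$$
0\le\gamma(y_t/a_i+42)\le2\gamma/a_i\le\sqrt\gamma\le\tfrac12 .
$$
Also $0\le b_{t,i}\le a_i$ and $\mathbb E_tb_{t,i}^2\le\gamma$. Using $(b-c)^2\le b^2+c^2$ for $b,c\ge0$, we get
$$
\mathbb E_tx_{t,i}=\gamma\Big(\frac{v_i(\theta_t)-y_t}{a_i}-42\Big),\qquad \mathbb E_tx_{t,i}^2\le2\gamma,\qquad|x_{t,i}|\le\tfrac12. \tag{3}
$$
For every $\theta$ determined by the first $t-1$ rounds, the training point satisfies
$$
\mathbb E_tf_t(\theta)=\frac\Gamma M\sum_i\frac{w_{t,i}v_i(\theta)}{a_i},\qquad \mathbb E_t\omega_t^2\le\frac\Gamma M,\qquad0\le\omega_t\le\tfrac12. \tag{4}
$$

We apply Lemma 1 below to $(g+1)+gK+K+K\le5gK$ sequences. All its conclusions hold together with probability at least $1-\delta$, and we work on that event.

By Lemma 1(b), group $i$ is audited at most $2\lambda/a_i^2+\lambda\le3\lambda/a_i^2$ times, and
$$
\Omega:=\sum_t\omega_t^2\le2\Gamma+\lambda\le3\Gamma .
$$
So the cap is not reached.

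**Step 2: the weights $P$ and $Q$.** In round $t$, the sum $\sum_{k,i}P_{k,i}+\sum_kQ_k$ changes by
$$
\Big(\sum_{k,i}P_{k,i}\psi_{t,k}-\sum_kQ_k\phi_{t,k}\Big)\langle w_t,x_t\rangle,
$$
which is zero by the choice of $s_t$. Every final $P_{k,i}$ and $Q_k$ is therefore at most $K(g+1)\le e^\lambda$.

Apply Lemma 1(a) to $X_t=\psi_{t,k}x_{t,i}$ and to $X_t=-\phi_{t,k}\langle w_t,x_t\rangle$. In both cases $\sum_t\log(1+X_t)$ is the logarithm of a final weight, so it is at most $\lambda$. In both cases $\sum_t\mathbb E_tX_t^2\le2\gamma M=2\lambda$, by (3) and Jensen's inequality. Hence $\sum_t\mathbb E_tX_t\le6\lambda$.

Write $r_t=\sum_iw_{t,i}(v_i(\theta_t)-y_t)/a_i$. Dividing by $\gamma$ gives, for all $k$ and $i$,
$$
\sum_t\psi_{t,k}\big(v_i(\theta_t)-y_t\big)\le a_i(42\Psi_k+6M), \tag{5}
$$
$$
-\sum_t\phi_{t,k}r_t\le6M-42(M-\Psi_k). \tag{6}
$$

**Step 3: the model.** Let $u_{t,k}$ be the value of $u_k$ at the start of round $t$. Convexity of $f_t$ and the definition of $\theta_t$ give
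$$
\sum_kR_k\phi_{t,k}\big(f_t(\theta_t)-f_t(u_{t,k})\big)\le0.
$$
So $\sum_kR_k$ never increases, and each final $R_k$ is at most $K\le e^\Gamma$. We have $|f_t(\theta_t)-f_t(u_{t,k})|\le\omega_t$, and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. Therefore
$$
\sum_t\phi_{t,k}\big(f_t(\theta_t)-f_t(u_{t,k})\big)\le\Gamma+\Omega\le4\Gamma .
$$

The points $u_{t,k}$ are the iterates of projected online gradient descent on the losses $\phi_{t,k}f_t$, whose subgradients have norm at most $L\omega_t$. Telescoping $\|u_{t,k}-\theta^\star\|_2^2$ gives the standard bound (Zinkevich, 2003)
$$
\sum_t\phi_{t,k}\big(f_t(u_{t,k})-f_t(\theta^\star)\big)\le\frac{W^2}{2\eta}+\frac{\eta L^2\Omega}2\le\frac{\Gamma+\Omega}2\le2\Gamma .
$$

Now take $X_t=\phi_{t,k}(f_t(\theta_t)-f_t(\theta^\star))$. The last two displays give $\sum_t\log(1+X_t)\le\sum_tX_t\le6\Gamma$. Since $|X_t|\le\omega_t$, we also have $\sum_t\mathbb E_tX_t^2\le\Gamma$. Lemma 1(a) yields $\sum_t\mathbb E_tX_t\le9\Gamma$.

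Write $h_t=\sum_iw_{t,i}(v_i(\theta_t)-v_i(\theta^\star))/a_i$. By (4), for all $k$,
$$
\sum_t\phi_{t,k}h_t\le9M. \tag{7}
$$

**Step 4: the level.** Since $V^\star\in[0,1]$, the choice of $y_t$ makes the product $(y_t-V^\star)\big(\sum_iw_{t,i}/a_i-1/s_t\big)$ nonnegative. Together with $v_i(\theta^\star)\le V^\star$, this gives
$$
\frac{y_t-V^\star}{s_t}\le\sum_iw_{t,i}\frac{y_t-V^\star}{a_i}\le\sum_iw_{t,i}\frac{y_t-v_i(\theta^\star)}{a_i}=h_t-r_t. \tag{8}
$$

**Step 5: the output.** Inequalities (5)–(7) hold for all $k$ at once, so they hold for the selected $k$. Note that $\psi_{t,k}=\sigma_k\phi_{t,k}/s_t$. For every group $i$,
$$
\begin{aligned}
\Psi_k\big(v_i(\hat\theta)-V^\star\big)
&\le\sum_t\psi_{t,k}\big(v_i(\theta_t)-y_t\big)+\sum_t\psi_{t,k}(y_t-V^\star)&&\text{(convexity)}\\
&\le a_i(42\Psi_k+6M)+\sigma_k\sum_t\phi_{t,k}\frac{y_t-V^\star}{s_t}&&\text{(by (5))}\\
&\le a_i(42\Psi_k+6M)+\sigma_k\sum_t\phi_{t,k}(h_t-r_t)&&\text{(by (8))}\\
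&\le a_i(42\Psi_k+6M)+\sigma_k(42\Psi_k-27M)&&\text{(by (6), (7)).}
\end{aligned}
$$
There are three cases.

- Suppose $k=1$ and $\Psi_1\ge M/4$. Then $6M\le24\Psi_1$. Also $42\Psi_1-27M\le15\Psi_1$, because $\Psi_1\le M$. As $\sigma_1\le a_i$, the last line is at most $81a_i\Psi_1$.
- Suppose $k>1$ and $\Psi_k\ge M/4$. Since $\psi_{t,k}\le2\psi_{t,k-1}$, minimality of $k$ gives $\Psi_k<M/2$. The second term is then negative, and the first is at most $66a_i\Psi_k$.
- Suppose $k=K$ and $\Psi_K<M/4$. The second term is at most $-6M\sigma_K\le-6Ma_i$, so the sum is at most $42a_i\Psi_K$.

In every case $v_i(\hat\theta)\le V^\star+81a_i=V^\star+\varepsilon_i$.

**Step 6: sample counts.** Let $n_i$ be the number of training points from group $i$. On every run, the cap ensures $\sum_ia_i^2n_i\le3\Gamma$. So there is an $\alpha\in\Delta_g$ with $n_i\le3\alpha_i\Gamma/a_i^2$ for all $i$. Adding the audits and using $\Gamma\le\lambda+W^2L^2$ gives
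$$
N_i\le\frac{3(2\lambda+\alpha_iW^2L^2)}{a_i^2}.
$$
The claim follows because $6\cdot81^2\le200^2$. ∎

**Remark 3 (Weighted objectives).** Let $c\in(0,1]^g$. Replace $a_i$ by $c_ia_i$ in the definitions of $K$, $\sigma_k$, $M$ and $y_t$, and in the term $y_t/a_i$ of the audit step. Then (3) and (4) hold with $(c_iv_i,c_ia_i)$ in place of $(v_i,a_i)$. The same proof gives
$$
v_i(\hat\theta)\le\frac1{c_i}\min_\theta\max_jc_jv_j(\theta)+\varepsilon_i,
$$
with the same bound on $N_i$. This is the benchmark that Zhang et al. (2023) use for unequal budgets.

### 3.2 Stored and Fresh Data

We now turn to the data model of Abernethy et al. The learner holds $m_i$ i.i.d. points from each $D_i$ and may draw at most $T$ more in total. Let $n=T+\max_im_i\ge2$. A *split* is a vector of reals $T_i\ge0$ with $\sum_iT_i\le T$.

**Theorem 2.** *Suppose Assumption 1 holds, fix a split, and let $\lambda=\log(10g\log_2(n)/\delta)$. With probability at least $1-\delta$, Algorithm 2 attains*
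$$
\varepsilon_i=300\max\left\{\frac{WL}{\sqrt{m_i+T}},\ \sqrt{\frac{\lambda}{m_i+T_i}}\right\},\qquad i\in[g].
$$
*It uses each stored point in at most one round and never draws more than $T$ fresh points.*

*Proof.* Drop the groups with $\varepsilon_i\ge1$. The remaining targets lie in $[n^{-1/2},1]$, so $K\le2\log_2n$ and $\lambda$ is admissible.

When the algorithm requests a point from $D_i$, give it the next unread stored point, or a fresh point if none is left. These points are distributed as independent draws, so Theorem 1 applies. It gives
$$
N_i\le\tfrac49\big[(m_i+T_i)+\alpha_i(m_i+T)\big]\le m_i+\tfrac12(T_i+\alpha_iT).
$$
The number of fresh points is therefore $\sum_i(N_i-m_i)_+\le T$. ∎

The next two corollaries concern the worst-group risk, which is the quantity bounded in (1). Let $\mu$ be the largest value of $\min_i(m_i+T_i)$ over all splits. It is reached by topping up the smallest groups first, and it equals $m+T/g$ when all $m_i=m$.

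**Corollary 1.** *With the same data, one can ensure with probability at least $1-\delta$ that*
$$
\max_iv_i(\hat\theta)\le V^\star+300\max\left\{\frac{WL}{\sqrt{m_{\min}+T}},\ \sqrt{\frac{\log(5g/\delta)}{\mu}}\right\}.
$$

*Proof.* Give every group this target, so that $K=1$, and take $\lambda=\log(5g/\delta)$. Repeat the count in the proof of Theorem 2 with a split that achieves $\mu$. ∎

One can also arrange that a scarce group affects the worst-group risk only if it is nearly worst off.

**Corollary 2.** *With the same data and with $\varepsilon_i$ as in Theorem 2, one can ensure with probability at least $1-\delta$ that*
$$
\max_iv_i(\hat\theta)\le\min_{\theta\in\Theta}\max_j\big(v_j(\theta)+2\varepsilon_j\big).
$$

*Proof.* The claim is trivial if some $\varepsilon_j\ge\frac12$. Otherwise, tag each point with its group $i$ and use the loss $\ell/2+\varepsilon_i$, which satisfies Assumption 1. Theorem 2 gives, for all $i$,
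$$
v_i(\hat\theta)/2+\varepsilon_i\le\min_\theta\max_j\big(v_j(\theta)/2+\varepsilon_j\big)+\varepsilon_i .
$$
Cancel $\varepsilon_i$ and multiply by 2. ∎

Abernethy et al. handle overlapping groups by passing to their intersections, which can be numerous and tiny. Our analysis treats overlaps directly.

**Corollary 3.** *Let $G_1,\dots,G_g\subseteq\mathcal Z$ have known masses $p_i>0$ under a population distribution, and let $D_i$ be that distribution conditioned on $G_i$. Under Assumption 1, from $n\ge2$ i.i.d. population points one can attain*
$$
\varepsilon_i=162\sqrt{\frac{\Gamma}{np_i}},\qquad \Gamma=\max\big\{W^2L^2,\ \log(10g\log_2(n)/\delta)\big\},
$$
*with probability at least $1-\delta$.*

*Proof.* Drop the groups with $\varepsilon_i\ge1$, so that again $K\le2\log_2n$. Take $\lambda=\Gamma$ and $M=n$. Then $4\Gamma/a_i^2=np_i\le M$ and $\gamma/a_i^2=p_i/4$.

In round $t$, keep the point $z_t$ with probability $1/4$. Let $\chi_{t,i}$ indicate that it is kept and lies in $G_i$. In steps 3 and 4 use
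$$
b_{t,i}=\chi_{t,i}a_i\ell(\theta_t;z_t),\qquad\omega_t=\sum_iw_{t,i}a_i\chi_{t,i},\qquad f_t=\omega_t\ell(\cdot;z_t).
$$
Each $b_{t,i}$ has the same conditional law as before, so (3) holds. The identity in (4) follows from $a_ip_i/4=\Gamma/(Ma_i)$. Jensen's inequality gives $\mathbb E_t\omega_t^2\le\sum_iw_{t,i}a_i^2p_i/4=\Gamma/M$, and $\omega_t\le a_{\max}\le\frac12$. Steps 1–5 of the proof of Theorem 1 use no independence within a round, so they apply unchanged. ∎

### 3.3 Optimality

A *budget* is a compact convex set $B\subset\mathbb R_{\ge0}^g$ that is closed under decreasing coordinates. A learner *respects* $B$ if $(N_1,\dots,N_g)\in B$ on every run. The model of Section 3.2 corresponds to
$$
B=\Big\{N:\sum_i(N_i-m_i)_+\le T\Big\}.
$$
Group-dependent prices and caps on sets of groups are other examples.

**Theorem 3.** *Let $WL\ge1$, $\delta\le1/8$, $\varepsilon\in(0,1]^g$ and $I=\{i:\varepsilon_i\le1/24\}$. Suppose a learner respects a budget $B$ and attains $\varepsilon$ with probability at least $1-\delta$ on every instance with parameters $W,L$, in every dimension. Then $B$ contains the vectors*
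$$
\sum_{i\in I}\frac{\log(1/\delta)}{144\,\varepsilon_i^2}\,\mathbf e_i\qquad\text{and}\qquad\frac{W^2L^2}{1728\,\varepsilon_j^2}\,\mathbf e_j\quad(j\in I).
$$

The proof is in Appendix A.

In the model of Section 3.2, let $T_i$ be the amount, if any, by which coordinate $i$ of the first vector exceeds $m_i$. This is a split, and Theorem 3 gives
$$
\varepsilon_i\ge\min\left\{\frac1{24},\ \frac1{42}\max\Big\{\frac{WL}{\sqrt{m_i+T}},\sqrt{\frac{\log(1/\delta)}{m_i+T_i}}\Big\}\right\}\qquad\text{for all }i.
$$
For $WL\ge1$ and $\delta\le1/(10g\log_2n)$, Theorem 2 therefore describes all attainable target vectors up to a universal constant. Likewise, Corollary 1 gives the minimax rate for the worst-group risk when $\delta\le1/(8g)$. The conclusion extends to every budget.

**Corollary 4.** *In the situation of Theorem 3, suppose also that $\delta\le1/(5gK)$, where $K$ is computed from $\varepsilon$. Then Algorithm 2 attains $12000\,\varepsilon$ with probability at least $1-\delta$ and respects $B$, without being given $B$.*

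*Proof.* After dropping the groups whose new target is at least 1, only groups in $I$ remain. Take $\lambda=2\log(1/\delta)$. Theorem 1 gives
$$
N_i\le\frac{2\log(1/\delta)+\alpha_iW^2L^2}{3600\,\varepsilon_i^2}\le\frac12\cdot\frac{\log(1/\delta)}{144\,\varepsilon_i^2}+\frac{\alpha_i}2\cdot\frac{W^2L^2}{1728\,\varepsilon_i^2}.
$$
The vector of right-hand sides is a convex combination of the origin and the vectors in Theorem 3, so it lies in $B$. ∎

## 4 Related Work

**Min-max fairness.** Martinez et al. (2020) and Diana et al. (2021) develop the criterion and give algorithms based on repeated reweighted training. Abernethy et al. (2022) give the stochastic gradient method with stored and fresh data whose guarantee we improve.

**Group distributionally robust optimization.** The stochastic saddle-point approach goes back to Nemirovski et al. (2009). Haghtalab et al. (2022), Soma et al. (2022) and Zhang et al. (2023) show that $O((W^2L^2+g\log g)/\varepsilon^2)$ actively drawn points suffice for a common target $\varepsilon$. For equal targets, Theorem 1 recovers this total and also controls its distribution over the groups. Our separation of audits from training points follows Haghtalab et al., who exploit the two players' different data requirements. Nguyen et al. (2024) and Hanashiro and Jaillet (2023) obtain faster rates from gaps between risks.

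**Unequal sample sizes.** The closest work is Zhang et al. (2023), who ask for group-wise rates under unequal budgets and prove the two bounds marked † in Table 1. Sampling groups at unequal frequencies is also part of their first method. Theorem 1 and Remark 3 give every group the rate $m_i^{-1/2}$, up to a logarithm, without smoothness or a limit on the imbalance. Agarwal and Zhang (2022) and Tosh and Hsu (2022) obtain group-dependent rates for other benchmarks using uniform convergence. No dimension-free uniform convergence holds under Assumption 1 (Shalev-Shwartz et al., 2010; Feldman, 2016).

**Online learning.** The multiplicative updates in step 5 are the Prod rule of Cesa-Bianchi et al. (2007). The factors $\psi_{t,k}$ and $\phi_{t,k}$ act as time-selection functions, or confidences (Blum and Mansour, 2007; Gaillard et al., 2014). Choosing $s_t$ so that opposing bets cancel follows defensive forecasting (Vovk et al., 2005). Expert-dependent scales appear in Bubeck et al. (2017). What we add is the coupling $\psi_{t,k}/\sigma_k=\phi_{t,k}/s_t$ and the final choice of $k$. Together they handle the unknown $V^\star$ in one pass, without multiplying $W^2L^2$ by a logarithm.

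## 5 Examples

We report no experiments. Two parameter regimes illustrate the size of the improvement, with logarithms suppressed.

**Unequal groups.** Let $WL=1$ and $T=0$, and take three groups of sizes $m$, $m^4$ and $m^8$. For the middle group, the three earlier bounds for stored data in Table 1 are $m^{-1/2}$, $1$ and, under smoothness, $m^{-1}$. Theorem 2 gives $m^{-2}$. The same model gives the other two groups their optimal rates, $m^{-1/2}$ and $m^{-4}$.

**Many equal groups.** Let all $m_i=m$, $W^2L^2=m$ and $g=T=m^2$. The earlier bounds for stored data alone or fresh data alone are of constant order. So is (1) in general, since $\mathcal R$ can be constant when the dimension is of order $m$. Corollary 1 gives a worst-group excess risk of $m^{-1/2}$.

## 6 Discussion

**Limitations.** The constants have not been optimized. For constant $\delta$, the second term of Theorem 2 exceeds our lower bound by a factor of order $\sqrt{\log(g\log n)}$. We do not know whether the iterated logarithm in $n$ is necessary. The guarantees concern the observed labels and do not correct bias in them. A scarce group still receives a weaker guarantee than a large one, and Theorem 3 shows that in the worst case only more data from that group can change this.

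**Summary.** The uniform deviation term in the guarantee of Abernethy et al. is avoidable. One model can serve every group at the rate its own data allow, and at high confidence one algorithm achieves this optimally under every convex sampling budget.

## Appendix A: Proof of Theorem 3

The first construction perturbs one group at a time, as in Soma et al. (2022). The second is Assouad's classical hypercube argument.

**The first vector.** Let $\Theta=[0,W]$, $\theta_0=0$ and $z=(z_+,z_-)\in\{0,1\}^2$. Define
$$
\ell(\theta;z)=z_+\frac\theta W+z_-\Big(1-\frac\theta W\Big).
$$
Assumption 1 holds because $1/W\le L$. In the base instance, the two bits are independent and fair in every group. By symmetry, we may assume that the event $E=\{\hat\theta\ge W/2\}$ has $\mathbb P_0(E)\ge\frac12$.

For $i\in I$, form instance $i$ by raising the mean of $z_+$ to $\frac12+3\varepsilon_i$ in group $i$ only. Then $V^\star=\frac12$ and $v_i(\theta)=\frac12+3\varepsilon_i\theta/W$. The learner fails on $E$, so $\mathbb P_i(E)\le\delta$.

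We use the following consequence of the chain rule and data processing (Garivier et al., 2019). If two instances differ only in group $i$, where the distributions are $D_i$ and $D_i'$, then any learner making a bounded number of draws satisfies
$$
\mathbb E_0[N_i]\,\mathrm{KL}(D_i\|D_i')\ge\mathrm{kl}\big(\mathbb P_0(E),\mathbb P_i(E)\big).
$$
Here $\mathrm{kl}$ is the binary relative entropy.

In our case $\mathrm{KL}(D_i\|D_i')=-\frac12\log(1-36\varepsilon_i^2)\le24\varepsilon_i^2$. Since $\delta\le1/8$, the right side is at least
$$
\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta .
$$
Thus $\mathbb E_0[N_i]\ge\log(1/\delta)/(144\varepsilon_i^2)$ for all $i\in I$. The vector $\mathbb E_0[N]$ lies in $B$ by convexity, so the first vector lies in $B$ as well.

**The remaining vectors.** Fix $j\in I$, and set $d=\lfloor W^2L^2\rfloor\ge1$ and $\beta=12\varepsilon_j\le\frac12$. Let $\Theta=[-1/L,1/L]^d$ and $\theta_0=0$, so that the radius is at most $W$. Every group other than $j$ is concentrated on a point whose loss is identically zero.

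For $\tau\in\{\pm1\}^d$, a point of group $j$ is a pair $(c,\xi)$. The coordinate $c$ is uniform on $[d]$, and $\xi\in\{\pm1\}$ has conditional mean $\beta\tau_c$. The loss is $(1-\xi L\theta_c)/2$, which satisfies Assumption 1. Then
$$
v_j(\theta)-V^\star=\frac\beta{2d}\sum_{c=1}^d(1-\tau_cL\theta_c)\in[0,\beta].
$$

Let $\nu=\max\{N_j:N\in B\}$, and suppose that $\nu\le d/(6\beta^2)$. We may give the learner $\lfloor\nu\rfloor$ points of group $j$ in advance, and the other groups carry no information. Flipping one sign of $\tau$ changes the law of these points by a KL divergence of at most
$$
\frac\nu d\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3\nu\beta^2}d\le\frac12 .
$$
By Pinsker's inequality, the total variation distance is at most $\frac12$.

For uniformly random $\tau$, it follows that $\mathbb E[\tau_cL\hat\theta_c]\le\frac12$ for each $c$. The expected excess risk of group $j$ is therefore at least $\beta/4=3\varepsilon_j$. The learner's guarantee bounds it by $\varepsilon_j+\delta\beta\le2.5\,\varepsilon_j$, a contradiction.

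Hence $\nu>d/(864\varepsilon_j^2)\ge W^2L^2/(1728\varepsilon_j^2)$. Since $B$ is closed under decreasing coordinates, it contains the stated multiple of $\mathbf e_j$. ∎
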